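\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathcal E}
\newcommand{\tE}{\widetilde{\mathcal E}}
\newcommand{\hE}{\widehat E}
\newcommand{\F}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{Optimal Multiple Stopping under Nonlinear Expectation\\
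without Convexity or a Reference Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that optimal multiple stopping times exist under time consistent nonlinear expectations which need not be convex or concave and need not have a reference probability. The conditional expectations are assumed to be right-continuous and to be dominated by the upper expectation of a compact, stable family of probabilities, which may be mutually singular. The reward is uniformly continuous in the exercise times for the norm of this family and, at fixed times, lies in the closure of the domain of the expectation. Stopped rewards are evaluated by an explicit class of min--max extensions, which includes the usual upper and lower expectations. One exercise rule, built from first passage times, is optimal for the whole class. The result contains Li's existence theorem for sublinear $\mathbb F$-expectations. It also applies to the upper and lower $G$-expectations and to Peng's nonconvex $\widetilde G$-expectations. An example shows that compactness cannot be dropped.
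\end{abstract}

\textbf{Key words}: nonlinear expectations, multiple optimal stopping, volatility uncertainty, aggregation.

\textbf{MSC-classification}: 60G40, 60G65

\section{Introduction}

In the optimal single stopping problem under Knightian uncertainty, an agent maximizes $\E[X(\tau)]$ over the set $\cS_0$ of stopping times with values in $[0,T]$, where $\E$ is a nonlinear expectation. When only the drift is uncertain, all models share the null sets of a reference probability, and Bayraktar and Yao \cite{BY} provide a general theory. When the volatility is uncertain, the models are mutually singular. Optimal stopping times were then obtained by Ekren, Touzi and Zhang \cite{ETZ} for the problem $\sup_\tau\sup_P$, and by Nutz and Zhang \cite{NZ} and Bayraktar and Yao \cite{BYr} for the problem $\sup_\tau\inf_P$. See also \cite{LiG}.

Contracts with several exercise rights, such as swing options \cite{CT}, lead to the problem
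\begin{equation}\label{prob}
v=\sup_{(\tau_1,\dots,\tau_d)\in\cS_0^d}\E[X(\tau_1,\dots,\tau_d)].
\end{equation}
For a linear expectation, Kobylanski, Quenez and Rouy-Mironescu \cite{KQR} reduced it to successive single stopping problems and proved existence for uniformly continuous reward families. Li \cite[Theorem 4.13]{Li} extended their theorem to sub-additive, positively homogeneous $\mathbb F$-expectations. Additive rewards under concave $g$-expectations are treated in \cite{Lig}, and duality methods for discrete exercise dates in \cite{LSSS}. Grigorova, Quenez and Yuan \cite{GQY} allow evaluations which are neither convex nor translation invariant, but restrict the agent to Bermudan strategies. The existence theorems in \cite{KQR,Li,Lig,GQY} all use a reference probability. We know of no published existence theorem for \eqref{prob} with $d\ge2$ and continuous exercise under mutually singular models.

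In this work we remove both the reference probability and the sublinearity of $\E$ from Li's theorem. Strict monotonicity and dominated convergence for measurable random variables are dropped as well. We require right-continuous conditional expectations whose increments are bounded by the upper expectation of a compact family $\cP$, stable under pasting. Theorem \ref{main} then gives an optimal tuple for every reward which is regular in the sense of Definition \ref{reg}. In Li's setting this regularity follows from uniform continuity along stopping times, so Li's theorem is a special case. Under volatility uncertainty it holds for all continuous path-dependent rewards of polynomial growth, and the generator may be of Isaacs type.

Two restrictions should be kept in mind. First, we retain domination by a sublinear expectation, so general quadratic $g$-expectations are not covered. Second, under singular models a stopped reward usually lies outside the original domain of $\E$, which must therefore be extended. Our theorem holds for the min--max extensions of Definition \ref{ext}. These include $\sup_PE^P$ and $\inf_PE^P$ in the upper and lower cases, and they always include the largest extension which preserves domination and the values of elementary martingales. Remark \ref{otherext} shows that some restriction on the extension is necessary.

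We take from \cite{KQR} the idea of exercising one right at a time. Approximate contact times are classical \cite{EK}, and the use of compactness in place of dominated convergence follows \cite{ETZ}. The main difficulty is to pass to the limit in the approximate contact times. The value processes may jump, and a nonconvex expectation is neither a supremum nor an infimum of affine functionals. We compare $\E$ with convex functionals lying above it. For each of them we change the probability at countably many finite-valued stopping times, chosen together with the probabilities, and show that a limiting probability preserves the value up to an arbitrarily small error.

Section 2 introduces the expectations and their extensions. The value functions are aggregated in Section 3. Section 4 treats a single exercise, and Section 5 contains the main theorem and its application to volatility uncertainty. In Section 6 we return to $\mathbb F$-expectations, whose properties are listed in the Appendix.

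\section{Nonlinear expectation without a reference probability}

Fix $T>0$, a filtered measurable space $(\Omega,\F_T,\{\F_t\}_{t\in[0,T]})$ and a nonempty set $\cP$ of probabilities on $\F_T$. Put
\[
\hE[\xi]=\sup_{P\in\cP}E^P[\xi],\qquad \|\xi\|=\hE[|\xi|],\qquad c(A)=\hE[I_A],\qquad \mathbb L^1=\{\xi:\|\xi\|<\infty\}.
\]
A set $A\in\F_T$ is polar if $c(A)=0$. We assume that $\F_0$ consists of the polar sets and their complements. Unless a probability is specified, statements hold quasi-surely (q.s.), that is, outside a polar set.

The filtration need not be right-continuous. Let $\cS_0$ be the set of $[0,T]$-valued $\tau$ with $\{\tau<t\}\in\F_t$ for all $t$, and let $\cS_\theta=\{\tau\in\cS_0:\tau\ge\theta\}$. The numbers $jT2^{-l}$ in $[0,T]$ are called dyadic. A time $R$ is \emph{simple} if it takes finitely many dyadic values and $\{R=t\}\in\F_t$ for all $t$. For such $R$ and $\cQ\subset\cP$, set
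\[
\F_R=\{A:A\cap\{R=t\}\in\F_t\text{ for all }t\},\qquad
\cQ(R,P)=\{Q\in\cQ:Q=P\text{ on }\F_R\}.
\]

Let $\cH$ be an algebra of bounded random variables which contains the constants and is closed under maxima. Let $\cH_t$ consist of its $\F_t$-measurable elements. We assume that $\cH_t$ and the polar sets generate $\F_t$. By the monotone class theorem, $\cH_t$ is dense in $L^1(\F_t,P+Q)$ for all $P,Q\in\cP$. We give $\cP$ the Hausdorff topology generated by the maps $P\mapsto E^P[\xi]$, $\xi\in\cH$. The nonlinear expectation is a family of maps $\E_t:\cH\to\cH_t$. Our standing assumptions are the following.

\begin{description}
\item[(A1)] ``Compactness'': $\cP$ is compact.
\item[(A2)] ``Stability'': if $P,Q\in\cP$ agree on $\F_t$ and $A\in\F_t$, then $Q(\cdot\cap A)+P(\cdot\cap A^c)\in\cP$.
\item[(A3)] ``Time consistency and right-continuity'': $\E_t[0]=0$, $\E_s[\E_t[\xi]]=\E_s[\xi]$ for $s\le t$, and $t\mapsto\E_t[\xi]$ is q.s.\ right-continuous, for all $\xi\in\cH$.
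\item[(A4)] ``Domination'': for all $\xi,\eta\in\cH$, $t\in[0,T]$ and $P\in\cP$,
\[
\E_t[\xi]-\E_t[\eta]\le\esssup_{Q\in\cP(t,P)}E^Q[\xi-\eta\,|\,\F_t],\qquad P\text{-a.s.},
\]
where $\cP(t,P)=\{Q\in\cP:Q=P\text{ on }\F_t\}$.
\end{description}
In particular, $\E_t$ is monotone and $\E_t[\xi+\eta]=\E_t[\xi]+\eta$ for $\eta\in\cH_t$. Random times and parameters are always inserted by substitution. Thus, if $\beta$ is a finite-valued parameter and each $\xi(b)$ is in $\cH$, then $\E_S[\xi(\beta)]$ means $\E_t[\xi(b)]$ evaluated at $t=S$, $b=\beta$.

The domain $\cH$ need not contain indicators. The first lemma shows that indicators of past events do not affect continuity once the law of the past is fixed. Let $\cH(R)$ be the $\|\cdot\|$-closed linear span of $\{I_A\xi:A\in\F_R,\ \xi\in\cH\}$.

\begin{lemma}\label{cont}
For simple $R$ and $P\in\cP$, the set $\cP(R,P)$ is closed, and $Q\mapsto E^Q[\zeta]$ is continuous on it for every $\zeta\in\cH(R)$.
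\end{lemma}

\begin{proof}
Let a net $Q_\lambda\in\cP(R,P)$ converge to $Q\in\cP$. Let $t_1<\dots<t_r$ be the values of $R$ and $C_j=\{R\ge t_j\}$. We show by induction on $j$ that
\begin{equation}\label{net}
E^{Q_\lambda}[I_A\xi]\to E^Q[I_A\xi]\quad\text{for all }\xi\in\cH
\end{equation}
whenever $A\in\F_{t_j}$ and $A\subset C_j$. This holds for $A=C_j$, because $C_1=\Omega$ and, for $j>1$, $C_j$ is an $\F_{t_{j-1}}$-measurable subset of $C_{j-1}$. For general $A$, choose $\phi\in\cH_{t_j}$ close to $I_A$ in $L^1(P+Q)$. The variable $I_{C_j}|\phi-I_A|$ is $\F_R$-measurable, so it has the same expectation under every $Q_\lambda$ as under $P$. Applying \eqref{net} to $C_j$ and $\phi\xi$ completes the induction.

Every $A\in\F_R$ is a finite disjoint union of sets just considered. Taking $\xi=1$ gives $Q\in\cP(R,P)$. Finally, continuity is preserved by limits in $\|\cdot\|$.
\end{proof}

\begin{definition}
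An \emph{elementary martingale} is a process $K$ with $K_0=0$ for which there are dyadic times $0=t_0<\dots<t_r=T$ such that
\[
K_t-K_{t_j}=\sum_i I_{A_{ji}}\big(\E_t[\xi_{ji}]-\E_{t_j}[\xi_{ji}]\big),\qquad t\in[t_j,t_{j+1}].
\]
Here $\xi_{ji}\in\cH$ and $\{A_{ji}\}_i$ is a finite $\F_{t_j}$-measurable partition of $\Omega$. We write $\cK$ for the set of these processes. They are bounded, adapted and right-continuous.
\end{definition}

\begin{definition}
Let $\cQ\subset\cP$ be nonempty and closed, and let $K\in\cK$. The pair $(\cQ,K)$ is a \emph{majorant} if, for every $M\in\cK$, simple $R$ and $P\in\cQ$, there is $Q\in\cQ(R,P)$ such that
\begin{equation}\label{maj}
E^Q[M_S-K_S\,|\,\F_R]\ge M_R-K_R,\quad Q\text{-a.s.},\qquad\text{for all }S\in\cS_R.
\end{equation}
\end{definition}

\begin{proposition}\label{basic}
For every $K\in\cK$, the pair $(\cP,K)$ is a majorant.
\end{proposition}

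\begin{proof}
The essential supremum in (A4) is attained. Indeed, $E^Q[\xi-\eta]$ has a maximizer on the compact set $\cP(t,P)$. By (A2), no other element of this set can have a larger conditional expectation with positive probability.

Fix $s<u$, $P\in\cP$ and $\xi,\eta\in\cH$, and put $L_t=\E_t[\xi]-\E_t[\eta]$. Given a finite set $s=s_0<\dots<s_l=u$, apply (A4) successively at $s_j$ to $\E_{s_{j+1}}[\xi]$ and $\E_{s_{j+1}}[\eta]$. This gives $Q\in\cP(s,P)$ under which $L$ is a submartingale along the finite set. The set of such $Q$ is closed, since it is described by
\[
E^Q[\phi(L_{s_{j+1}}-L_{s_j})]\ge0,\qquad 0\le\phi\in\cH_{s_j},\quad j<l.
\]
These closed sets have the finite intersection property. Hence $L$ is a submartingale on $[s,u]$ under some $Q\in\cP(s,P)$.

Now take a common partition for $M$ and $K$ which contains the values of $R$. Starting from $P$, treat its intervals $[s,u]$ in increasing order. The event $\{R\le s\}$ splits into finitely many $\F_s$-measurable sets, on each of which $M-K$ has the increments of a process $L$ as above. By (A2), we may use the corresponding probability on each of these sets and keep the current one on $\{R>s\}$. This changes the current probability neither on $\F_s$ nor on $\F_R$. Under the final probability, $(M-K)_t-(M-K)_{t\wedge R}$ is a bounded submartingale. Optional sampling gives \eqref{maj} for simple $S$, and approximation from above gives it for all $S\in\cS_R$.
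\end{proof}

\begin{definition}\label{ext}
Let $\mathfrak M$ be a class of majorants containing all pairs $(\cP,K)$, $K\in\cK$. The associated \emph{min--max extension} is
\[
\E[\xi]=\inf_{(\cQ,K)\in\mathfrak M}\ \sup_{Q\in\cQ}E^Q[\xi-K_T],\qquad\xi\in\mathbb L^1.
\]
\end{definition}

Every min--max extension satisfies
\begin{equation}\label{two}
\E[x+M_T]=x\quad(x\in\mathbb R,\ M\in\cK),\qquad \E[\xi]-\E[\eta]\le\hE[\xi-\eta].
\end{equation}
For the equality, use $(\cP,M)$ in one direction and \eqref{maj} with $R=0$, $S=T$ in the other. The inequality is immediate. Taking $M_t=\E_t[\xi]-\E_0[\xi]$ shows that $\E=\E_0$ on $\cH$.

\begin{example}\label{exts}
(1) The smallest class $\mathfrak M$ gives $\E[\xi]=\inf_{K\in\cK}\hE[\xi-K_T]$, an analogue of McShane's extension of a Lipschitz function. It is the largest functional with the properties \eqref{two}, as one sees by taking $\eta=K_T$ there.

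(2) Suppose that $\E_t[\xi]=\esssup_{Q\in\cP(t,P)}E^Q[\xi|\F_t]$, $P$-a.s., for each $P\in\cP$. Then every $K\in\cK$ is a supermartingale under each $P$, and the extension in (1) equals $\hE$.

(3) Suppose that the same formula holds with an essential infimum. Then every $M\in\cK$ is a submartingale under each $P$, so each $(\{P\},0)$ is a majorant. Adding these pairs to the smallest class gives $\E[\xi]=\inf_{P\in\cP}E^P[\xi]$. Indeed, \eqref{maj} with $M=0$ shows that $\hE[\xi-K_T]\ge\inf_PE^P[\xi]$ for every $K\in\cK$.
\end{example}

\section{Aggregation of the value functions}

\begin{definition}\label{reg}
A family $\{X(\tau),\tau\in\cS_0^d\}\subset\mathbb L^1$ is a \emph{reward} if $X(\tau)=X(\sigma)$ on $\{\tau=\sigma\}$. It is \emph{regular} if
\begin{description}
\item[(X1)] for every deterministic dyadic tuple $t$, $X(t)$ belongs to the $\|\cdot\|$-closure of $\cH$;
\item[(X2)] $w(h):=\sup\{\|X(\tau)-X(\sigma)\|:\max_i|\tau_i-\sigma_i|\le h\}$ tends to $0$ as $h\downarrow0$.
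\end{description}
\end{definition}

Condition (X2) is modeled on Aldous's tightness condition \cite{Al}. The reward need not be nonnegative or adapted.

Fix a regular reward. Choose nested uniform dyadic grids $\pi_n$ of $[0,T]$ with mesh $h_n\downarrow0$, and variables $X^n(t)\in\cH$ for $t\in\pi_n^d$, such that
\begin{equation}\label{grid}
w(h_n)\le4^{-n},\qquad\sum_{t\in\pi_n^d}\|X^n(t)-X(t)\|\le4^{-n}.
\end{equation}
Set $\ve_n=6\cdot4^{-n}$. Let $\lceil t\rceil_n$ be the first point of $\pi_n$ which is $\ge t$, and let $[t]_n$ be the first which is $>t$, with $[T]_n=T$ and $[\infty]_n=\infty$. Operations on tuples are coordinatewise.

A vector $a\in([0,T]\cup\{\infty\})^d$ lists the exercise times already chosen. The right $i$ is \emph{free} if $a_i=\infty$. We write $a^{i,t}$ for the vector obtained by replacing $a_i$ by $a_i\wedge t$, and put $a^\infty=(\infty,\dots,\infty)$. A \emph{record} is a random vector $\alpha$ of this kind with $\alpha\wedge T\in\cS_0^d$. A \emph{history} is a pair $(\theta,\alpha)$, where $\theta\in\cS_0$ and $\alpha$ is a record whose finite coordinates are at most $\theta$. For a history, $[\theta]_n$ is simple and $(\theta,\alpha)$ is $\F_{[\theta]_n}$-measurable.

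For $u\in\pi_n$ and $a\in(\pi_n\cup\{\infty\})^d$, define $W^n_u(a)\in\cH_u$ by
\begin{equation}\label{bell}
W^n_T(a)=X^n(a\wedge T),\qquad
W^n_u(a)=\E_u[W^n_{u+h_n}(a)]\vee\max_{i:a_i=\infty}W^n_u(a^{i,u})\quad(u<T),
\end{equation}
where an empty maximum is omitted. For arbitrary $t$ and $a$, put
\begin{equation}\label{VY}
V^n_t(a)=\E_t\big[W^n_{[t]_n}([a]_n)\big],\qquad
V_t(a)=\limsup_{n\to\infty}V^n_t(a),\qquad
Y_t(a)=\max_{i:a_i=\infty}V_t(a^{i,t}).
\end{equation}
Thus $Y$ is the value of exercising one free right immediately.

We start with the discrete problem. Let $R$ be simple. Let $U\ge R$ be $\pi_n$-valued, let $\beta$ be a record with coordinates in $\pi_n\cup\{\infty\}$, and suppose that $U$ and $\beta$ are $\F_R$-measurable. A \emph{completion} of $(U,\beta)$ is a tuple whose $i$-th coordinate is $\beta_i$ on $\{\beta_i<\infty\}$, and elsewhere equals a $\pi_n$-valued simple time $\ge U$. Completions belong to $\cS_0^d$.

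\begin{lemma}\label{ver}
For each completion $\tau$ of $(U,\beta)$ there is $M\in\cK$ such that
\[
X^n(\tau)\le\E_R[W^n_U(\beta)]+M_T-M_R.
\]
For some completion, equality holds.
\end{lemma}

\begin{proof}
For a grid point $u\ge U$, let $\beta(u)$ be the record after the exercises made at $u$. Let $M$ vanish up to $R$. Give it the increments of $\E_t[W^n_U(\beta)]$ on $[R,U]$, and those of $\E_t[W^n_{u+h_n}(\beta(u))]$ on each later interval $[u,u+h_n]$. By \eqref{bell}, an exercise cannot increase $W^n_u$, and $W^n_u(\beta(u))\ge\E_u[W^n_{u+h_n}(\beta(u))]$. Summation gives the inequality. To obtain equality, exercise free rights one at a time at each grid point, for as long as this can be done without changing $W_u^n$.
\end{proof}

\begin{proposition}\label{approx}
{\rm(i)} For every history $(S,\alpha)$, the sequence $V_S^n(\alpha)$ converges and
\[
\|V^n_S(\alpha)-V_S(\alpha)\|\le\ve_n.
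\]
{\rm(ii)} Let $R,U,\beta$ be as above, and let $(R,\alpha)$ be a history with $\alpha$ $\F_R$-measurable. If $U\le R+h_n$ and $\alpha\le\beta\le\alpha+h_n$, then
\[
\|\E_R[W^n_U(\beta)]-V_R(\alpha)\|\le\ve_n.
\]
\end{proposition}

\begin{proof}
Let $(n,U,\beta)$ and $(n',U',\beta')$ both satisfy the conditions of (ii) for the same $(R,\alpha)$. Put $m=n\wedge n'$, $L=\E_R[W^n_U(\beta)]$ and $L'=\E_R[W^{n'}_{U'}(\beta')]$. Choose $\tau,M$ giving equality in Lemma \ref{ver} for $(U,\beta)$. Complete $(U',\beta')$ by setting $\tau_i'=\lceil\tau_i\rceil_{n'}\vee U'$ for the free rights, and let $M'$ be the corresponding martingale. Then $|\tau_i-\tau_i'|\le h_m$ for all $i$.

Since $(\cP,M')$ is a majorant, for each $P\in\cP$ there is $Q\in\cP(R,P)$ with
\[
L-L'\le E^Q[X^n(\tau)-X^{n'}(\tau')\,|\,\F_R],\qquad P\text{-a.s.}
\]
By \eqref{grid}, $\|(L-L')^+\|\le3\cdot4^{-m}$. By symmetry,
\begin{equation}\label{cauchy}
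\|L-L'\|\le\ve_{n\wedge n'}.
\end{equation}

For (i), use \eqref{cauchy} with $R=[S]_k$, $k\ge n\vee n'$, $(U,\beta)=([S]_n,[\alpha]_n)$ and the analogous pair for $n'$. Let $k\to\infty$. Right-continuity and Fatou's lemma under each $P$ give
\begin{equation}\label{cauchy2}
\|V^n_S(\alpha)-V^{n'}_S(\alpha)\|\le\ve_{n\wedge n'}.
\end{equation}
As $\sum_n\ve_n<\infty$, this proves (i). For (ii), take $(U',\beta')=([R]_{n'},[\alpha]_{n'})$ in \eqref{cauchy} and let $n'\to\infty$.
\end{proof}

\begin{proposition}\label{agg}
Let $(\theta,\alpha)$ be a history. The process $V(\alpha)$ is q.s.\ finite and right-continuous on $[\theta,T]$. There is a finite nondecreasing function $\gamma$ with $\gamma(0+)=0$ such that
\begin{equation}\label{ui}
E^P[|V_S(\alpha)|I_A]\le\gamma(P(A)),\qquad S\in\cS_\theta,\ P\in\cP,\ A\in\F_T.
\end{equation}
If $\alpha$ always has a free right, the same statements hold for $Y(\alpha)$.
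\end{proposition}

\begin{proof}
Let $\Delta^n_t$ be either $V_t^{n+1}(\alpha)-V_t^n(\alpha)$ or $V_t^{n+1}(\alpha^{i,t})-V_t^n(\alpha^{i,t})$, for $t\ge\theta$. This process is right-continuous and adapted to $\{\F_{t+}\}$. Apply \eqref{cauchy2} at the first passage time of $|\Delta^n|$ above $2^{-n}$, capped at $T$. We get
\[
c\Big(\sup_{t\in[\theta,T]}|\Delta^n_t|>2^{-n}\Big)\le2^n\ve_n.
\]
By the Borel--Cantelli lemma, the approximations converge uniformly q.s. This proves finiteness and right-continuity.

Each $V^n$ is bounded by a constant $C_n$. Hence \eqref{ui} holds for all histories with $\gamma(p)=\inf_n(\ve_n+C_np)$. Finally, $Y_S(\alpha)=V_S(\alpha^{\ell,S})$, where $\ell$ is the least maximizing free right, and $(S,\alpha^{\ell,S})$ is a history.
\end{proof}

\section{The optimal single exercise problem under nonlinear expectation}

Fix a history $(\theta,\alpha)$ which always has a free right, and write $V=V(\alpha)$, $Y=Y(\alpha)$. By \eqref{bell} and \eqref{VY}, $V_T=Y_T$. Define
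\begin{equation}\label{next}
S_m=\inf\{t\ge\theta:V_t-Y_t<1/m\},\qquad
\theta'=\lim_{m\to\infty}S_m,
\end{equation}
with the value $T$ on the exceptional polar set. These times belong to $\cS_\theta$, the sequence $S_m$ is nondecreasing, and $V_{S_m}-Y_{S_m}\le1/m$. The next theorem says that no value is lost by exercising at $\theta'$.

\begin{theorem}\label{single}
For every majorant $(\cQ,K)$,
\[
\sup_{Q\in\cQ}E^Q[Y_{\theta'}-K_{\theta'}]\ge\sup_{P\in\cQ}E^P[V_\theta-K_\theta].
\]
\end{theorem}

Fix the majorant and put $Z=Y-K$. Since $K$ is bounded, we may enlarge $\gamma$ so that \eqref{ui} holds for each of $V$, $Y$, $V-K$ and $Z$. The proof of the theorem rests on two ways of changing the probability.

\begin{lemma}\label{moves}
Let $P\in\cQ$, and let $R\ge\theta$ be simple with $\alpha$ $\F_R$-measurable.

{\rm(i)} For every $m\ge1$,
\[
\sup_{Q\in\cQ(R,P)}E^Q[(V-K)_{R\vee S_m}]\ge E^P[(V-K)_R].
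\]

{\rm(ii)} For every $n$ there is $Q\in\cQ(R,P)$ such that $E^Q[Z_{R'}]\ge E^P[Z_R]-2\ve_n$ for all simple $R'$ with $R\le R'\le\lceil R\rceil_n$.
\end{lemma}

\begin{proof}
By \eqref{VY}, the variables $V_R$ and $V_R(\alpha^{i,R})$ are $\F_R$-measurable.

(i) Take $n$ so large that $R$ is $\pi_n$-valued, and let $\beta=[\alpha]_n$. Let $\sigma$ be the first $u\in\pi_n$, $u\ge R$, at which $W^n_u(\beta)=W^n_u(\beta^{i,u})$ for some free $i$. Let $\ell$ be the least such $i$. Two applications of Proposition \ref{approx}(ii) at $\sigma$ give
\[
\|V_\sigma(\alpha)-V_\sigma(\alpha^{\ell,\sigma})\|\le2\ve_n.
\]
On $\{\sigma<S_m\}$ the difference inside the norm is at least $1/m$. Therefore
\begin{equation}\label{early}
c(\sigma<S_m)\le2m\ve_n.
\end{equation}

Put $L_t=\E_t[W^n_{\lceil t\rceil_n}(\beta)]$. At grid points $R\le u<\sigma$ we have $W^n_u(\beta)=\E_u[W^n_{u+h_n}(\beta)]$. Thus $L$ has the increments of an elementary martingale on $[R,\sigma]$, and $L=V^n(\alpha)$ on $[R,\sigma)$. Let $S=\sigma\wedge(R\vee S_m)$. Proposition \ref{approx} gives $\|L_R-V_R\|\le\ve_n$ and
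\[
\|L_S-V_S\|\le\|V^n_S(\alpha)-V_S\|+\|W^n_\sigma(\beta)-V_\sigma\|\le2\ve_n.
\]
By \eqref{maj}, some $Q\in\cQ(R,P)$ satisfies $E^Q[(V-K)_S]\ge E^P[(V-K)_R]-3\ve_n$. By \eqref{early}, replacing $S$ by $R\vee S_m$ costs at most $2\gamma(2m\ve_n)$. Let $n\to\infty$.

(ii) Let $\ell$ be the least free right attaining $Y_R$. Put $U=\lceil R\rceil_n$, $\beta=([\alpha]_n)^{\ell,U}$ and $L_t=\E_t[W^n_U(\beta)]$. After $R$, the process $L$ has the increments of an elementary martingale. Choose $Q$ from \eqref{maj} for this martingale. For each simple $R'\in[R,U]$, Proposition \ref{approx}(ii) gives
\[
\|L_{R'}-V_{R'}(\alpha^{\ell,R'})\|\le\ve_n.
\]
The assertion follows because $V_{R'}(\alpha^{\ell,R'})\le Y_{R'}$, with equality for $R'=R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{single}]
Fix $P_0\in\cQ$ and $\delta\in(0,1)$. Put $S_0=\theta$ and $b=E^{P_0}[V_\theta-K_\theta]-\delta$.

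\emph{Step 1: a sequence of probabilities.} We construct $P_m\in\cQ$ and integers $k_m>m$. Write
\[
\bar S_m=[S_m]_{k_m},\qquad R_m=\bar S_0\vee\dots\vee\bar S_m,
\]
and let $N_m$ be the event that one of $V,Y,K$ has oscillation greater than $\delta$ on $[S_m,\bar S_m]$. We require that $P_m\in\cQ(R_{m-1},P_{m-1})$ for $m\ge1$, and that
\begin{equation}\label{ind}
E^{P_m}[(V-K)_{R_m}]>b,\qquad P_m(N_m)\le\delta2^{-m-1}\qquad(m\ge0).
\end{equation}
For $m=0$ this holds if $k_0$ is large, by right-continuity and \eqref{ui}. For $m\ge1$, Lemma \ref{moves}(i) provides $P_m$ with $E^{P_m}[(V-K)_{R_{m-1}\vee S_m}]>b$. With $P_m$ fixed, right-continuity and \eqref{ui} again give \eqref{ind} for large $k_m$. Note that $N_m\in\F_{R_m}$, since the oscillations can be computed along dyadic times.

Fix $n$ such that $\ve_n\le\delta$ and $\pi_n$ contains the partition defining $K$. Let $Q_j$ be given by Lemma \ref{moves}(ii) for $(R_j,P_j)$ and this $n$. By compactness, the sequence $Q_j$ has a cluster point $\bar Q\in\cQ$. For $j\ge m$, $Q_j$ lies in $\cQ(R_m,P_m)$, which is closed by Lemma \ref{cont}. Hence
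\begin{equation}\label{agree}
\bar Q=Q_j=P_m\quad\text{on }\F_{R_m},\qquad j\ge m.
\end{equation}
In particular, $N=\bigcup_mN_m$ satisfies $\bar Q(N)\le\delta$.

\emph{Step 2: the rounding errors.} For each $m$ and $\omega$ there is $j\le m$ with $R_m=\bar S_j$. Both $S_m$ and $R_m$ then lie in $[S_j,\bar S_j]$. Outside $N$ we thus have $V_{R_m}-Y_{R_m}\le1/m+2\delta$ for $m\ge1$. By \eqref{ind} and \eqref{agree},
\begin{equation}\label{e1}
z:=\liminf_{m\to\infty}E^{\bar Q}[Z_{R_m}]\ge b-2\delta-2\gamma(\delta).
\end{equation}
Let $\rho=\lim_mR_m=\sup_m\bar S_m$. Since $\bar S_m\to\theta'$, either $\rho=\theta'$ or $\rho=\bar S_j$ for some $j$. In the second case, both $\theta'$ and $\rho$ lie in $[S_j,\bar S_j]$. Consequently,
\begin{equation}\label{e2}
E^{\bar Q}[Z_{\theta'}]\ge E^{\bar Q}[Z_\rho]-2\delta-2\gamma(\delta).
\end{equation}

\emph{Step 3: passage to the limit.} Fix $k\ge n$ and $m$. Put $U=\lceil R_m\rceil_k$ and $p_m=\bar Q(\rho>U)$. For $j\ge m$, the simple time $U\vee R_j$ lies in $[R_j,\lceil R_j\rceil_n]$. The event $\{R_j>U\}$ belongs to $\F_{R_j}$, so its $Q_j$-probability is at most $p_m$ by \eqref{agree}. The choice of $Q_j$ now gives
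\begin{equation}\label{e3}
E^{Q_j}[Z_U]\ge E^{\bar Q}[Z_{R_j}]-2\delta-2\gamma(p_m).
\end{equation}

We claim that $Z_U\in\cH(R_m)$. By Proposition \ref{approx}(i), $Y_U$ is the norm limit of the variables $\max_{i:\alpha_i=\infty}V^l_U(\alpha^{i,U})$ as $l\to\infty$. These belong to $\cH(R_m)$, because $(U,[\alpha]_l)$ is finite-valued and $\F_{R_m}$-measurable. Next, each partition point $t$ of $K$ lies in $\pi_k$, so $\{t<U\}=\{t<R_m\}$. Every event used to form $K_U$ is therefore known at $R_m$, and $K_U\in\cH(R_m)$. This proves the claim.

By Lemma \ref{cont}, $E^{\bar Q}[Z_U]$ is a cluster value of the sequence $E^{Q_j}[Z_U]$. Thus \eqref{e3} yields
\[
E^{\bar Q}[Z_{\lceil R_m\rceil_k}]\ge z-2\delta-2\gamma(p_m).
\]
The map $\lceil\cdot\rceil_k$ is a left-continuous step function. Hence, for each $\omega$, $\lceil R_m\rceil_k=\lceil\rho\rceil_k$ for all large $m$, and $p_m\to0$. Let $m\to\infty$ and then $k\to\infty$. Right-continuity and uniform integrability under $\bar Q$ give $E^{\bar Q}[Z_\rho]\ge z-2\delta$. Together with \eqref{e1} and \eqref{e2}, this shows that
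\[
E^{\bar Q}[Z_{\theta'}]\ge E^{P_0}[V_\theta-K_\theta]-7\delta-4\gamma(\delta).
\]
Since $P_0$ and $\delta$ were arbitrary, the theorem follows.
\end{proof}

\section{The optimal $d$-stopping problem under nonlinear expectation}

Start from the history $(\theta_0,\alpha^0)=(0,a^\infty)$. Given $(\theta_j,\alpha^j)$ with $j<d$, define
\begin{equation}\label{rule}
\theta_{j+1}=\lim_{m\to\infty}\inf\{t\ge\theta_j:V_t(\alpha^j)-Y_t(\alpha^j)<1/m\},\qquad
\alpha^{j+1}=(\alpha^j)^{\ell,\theta_{j+1}},
\end{equation}
where $\ell$ is the least free right attaining $Y_{\theta_{j+1}}(\alpha^j)$. Since $\{\ell=i,\ \theta_{j+1}<t\}\in\F_t$, the new pair is again a history. After $d$ steps no right is free, and we set $\tau^*=\alpha^d\in\cS_0^d$.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A4)}, and let $\{X(\tau),\tau\in\cS_0^d\}$ be a regular reward. Then, for every min--max extension $\E$,
\[
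\E[X(\tau^*)]=\sup_{\tau\in\cS_0^d}\E[X(\tau)]=V_0(a^\infty).
\]
Neither $\tau^*$ nor the value depends on the choice of the min--max extension.
\end{theorem}

\begin{proof}
Put $v=V_0(a^\infty)$. By Proposition \ref{approx}(ii), $|W_0^n(a^\infty)-v|\le\ve_n$. For $\tau\in\cS_0^d$, Lemma \ref{ver} gives $M\in\cK$ with $X^n([\tau]_n)\le W_0^n(a^\infty)+M_T$. Also, $\|X^n([\tau]_n)-X(\tau)\|\le\ve_n$ by \eqref{grid}. It follows from \eqref{two} that $\E[X(\tau)]\le v+2\ve_n$. Hence $\E[X(\tau)]\le v$.

Now fix a majorant $(\cQ,K)$. Since $Y_{\theta_{j+1}}(\alpha^j)=V_{\theta_{j+1}}(\alpha^{j+1})$, applying Theorem \ref{single} $d$ times gives
\begin{equation}\label{last}
\sup_{P\in\cQ}E^P[V_{\theta_d}(\tau^*)-K_{\theta_d}]\ge v.
\end{equation}
Let $P\in\cQ$, $R=[\theta_d]_n$ and $\beta=[\tau^*]_n$. The only completion of $(R,\beta)$ is $\beta$, so $X^n(\beta)=W^n_R(\beta)+M_T-M_R$ for some $M\in\cK$. By \eqref{maj}, \eqref{grid} and Proposition \ref{approx}(ii),
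\[
\sup_{Q\in\cQ}E^Q[X(\tau^*)-K_T]\ge E^P[V_R(\tau^*)-K_R]-2\ve_n.
\]
Let $n\to\infty$, using Proposition \ref{agg}, and then take the supremum over $P$. By \eqref{last}, the left-hand side is at least $v$. This holds for every majorant, so $\E[X(\tau^*)]\ge v$.
\end{proof}

We apply the theorem to volatility uncertainty. Let $\Omega=C_0([0,T];\mathbb R^q)$ carry the canonical process $B$ and its filtration, augmented by the polar sets. Let $\Sigma$ be a nonempty compact convex set of nonnegative definite symmetric matrices, and let $\cP$ be the set of martingale laws with $d\langle B\rangle_t/dt\in\Sigma$. Put $G(A)=\frac12\max_{\sigma\in\Sigma}\operatorname{tr}(\sigma A)$, and consider any function $\widetilde G$ on symmetric matrices such that
\begin{equation}\label{gen}
\widetilde G(0)=0,\qquad\widetilde G(A)-\widetilde G(A')\le G(A-A').
\end{equation}
Examples are $G(A)$, $-G(-A)$, and the Isaacs generators $\frac12\min_j\max_l\operatorname{tr}(\sigma_{jl}A)$ with finitely many $\sigma_{jl}\in\Sigma$. Let $\cH$ consist of the variables $\varphi(B_{t_1},\dots,B_{t_r})$ with $\varphi$ bounded and Lipschitz. By solving $\partial_tu+\widetilde G(D^2u)=0$ backward between the times $t_j$, Peng \cite[Chapter III]{Pe} constructs time consistent operators $\E_t$, the $\widetilde G$-expectation. They satisfy $\E_t[\xi]-\E_t[\eta]\le\E^G_t[\xi-\eta]$, where $\E_t^G$ is the conditional $G$-expectation.

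\begin{corollary}\label{vol}
Assume \eqref{gen}. Let $F:[0,T]^d\times\Omega\to\mathbb R$ be continuous, with $|F(t,\omega)|\le C(1+\sup_s|\omega_s|)^p$ for some $C,p$. Then one tuple $\tau^*\in\cS_0^d$ maximizes $\E[F(\tau,B)]$ for all min--max extensions of the $\widetilde G$-expectation. In particular, each of the problems
\[
\sup_{\tau\in\cS_0^d}\sup_{P\in\cP}E^P[F(\tau,B)],\qquad
\sup_{\tau\in\cS_0^d}\inf_{P\in\cP}E^P[F(\tau,B)]
\]
has an optimal tuple. The same conclusions hold under the refraction constraints $\tau_{j+1}-\tau_j\ge\kappa$, where $\kappa\ge0$ and $(d-1)\kappa\le T$.
\end{corollary}

\begin{proof}
The set $\cP$ is tight by the Burkholder--Davis--Gundy inequality and Kolmogorov's criterion, and it is weakly closed by \cite[Lemma 3.2]{NvH}. This gives (A1). The pasting in (A2) preserves the martingale property and the constraint on $\langle B\rangle$. The solutions $u$ are continuous, and by comparison they inherit the bound and the Lipschitz constant of their terminal data, also in the parameters. Thus $\E_t$ maps $\cH$ into $\cH_t$ and (A3) holds. By \cite[Theorem 2.3 and Proposition 3.1]{NvH},
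\[
\E^G_t[\xi]=\esssup_{Q\in\cP(t,P)}E^Q[\xi\,|\,\F_t],\qquad P\text{-a.s., for all }P\in\cP,
\]
which gives (A4).

On $[0,T]^d$ times a compact set of paths, $F$ is uniformly continuous. On such a set of paths, each $F(t,\cdot)$ is a uniform limit of elements of $\cH$, by the Stone--Weierstrass theorem. Truncation, tightness and the uniform moment bounds for $\sup_s|B_s|$ now give (X1) and (X2). Apply Theorem \ref{main} and Example \ref{exts}.

For the constrained problem, set
\[
r_1(t)=t_1\wedge(T-(d-1)\kappa),\qquad
r_j(t)=\big(t_j\vee(r_{j-1}(t)+\kappa)\big)\wedge(T-(d-j)\kappa).
\]
The map $r$ is continuous, sends $\cS_0^d$ into the set of constrained tuples of stopping times, and fixes each such tuple. It remains to apply the first part to $F(r(t),\omega)$.
\end{proof}

\begin{remark}
Norm continuity along monotone sequences of stopping times, which is assumed in \cite{Li}, would be too strong here. Take $q=1$, $\Sigma=[1,2]$ and $T=2$. The times $\sigma_n=1+I_{\{1<\langle B\rangle_1<1+1/n\}}$ decrease to $1$, while $\|\sigma_n-1\|=1$. Thus even $X(\tau)=\tau$ fails that condition, although it is regular.
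\end{remark}

The next example shows that (A1) cannot be omitted, even for one right, a sublinear expectation and an adapted Lipschitz reward.

\begin{example}\label{counter}
Let $T=16$. Starting with $X_0=0$ and $\lambda=1$, run the following cycle. The process $X$ falls at unit speed for a time $\lambda$, and then a coin is tossed. On tails the cycle ends. On heads, $X$ rises at unit speed for a time $3\lambda$, after which $\lambda$ is halved and the cycle ends. Repeat the cycles until the total fall is at least $8$. Then let $X$ rise at speed $1/8$ until $T$.

Let $\Omega$ be the countable set of finite toss sequences which complete this procedure, and let $\F_t$ record the tosses made up to time $t$. The total rise within the cycles is less than $6$, and the total fall lies in $[8,9)$. So the cycles end at a time in $[8,15)$, and $X_T<-8+6+1<0$.

Let $\cP$ consist of all probabilities on $\Omega$ under which, after every history, the $j$-th toss shows heads with probability in $[2^{-j},1/2]$. Any admissible choice for finitely many tosses can be continued with the probabilities $2^{-j}$, since then only finitely many heads occur and the procedure ends. Let $\cH$ be the set of all bounded functions, and put $\E_t[\xi]=\sup_PE^P[\xi|\F_t]$. Conditional laws can be chosen separately on the atoms of $\F_t$, so (A2)--(A4) hold. The reward $X_\tau$ is regular.

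No stopping time maximizes $\E_0[X_\tau]$. The time $T$ is worse than $0$. Any other $\tau$ equals some $t<T$ on an atom $A$ of $\F_t=\F_{t+}$, and $p=\inf_PP(A)>0$. If $X$ is rising just after $t$ on $A$, wait there until the end of that rise. If it is falling, wait until the end of the cycle and replace the probability of the pending toss by $1/2$. In the second case the conditional gain is at least $-\lambda+3\lambda/2$. In both cases it is at least some $g>0$ independent of $P$. The new time $\tau'$ therefore satisfies $\E_0[X_{\tau'}]\ge\E_0[X_\tau]+pg$.
\end{example}

\begin{remark}\label{otherext}
The same example shows that the properties \eqref{two} alone do not imply existence. Add to $\Omega$ the infinite toss sequences along which the procedure never ends. On these the cycles accumulate. After that time, let $X$ fall at unit speed until its total fall is $8$, and then rise at speed $1/8$. The enlarged space is the compact space of branches of a finitely branching tree. Take for $\cH$ the functions of finitely many tosses, and enlarge $\cP$ to all laws satisfying the bounds on the tosses. Then (A1)--(A4) hold, and $\E_t$ is unchanged on the finite branches. Two branches with a common initial part containing $k$ heads give paths at distance $O(2^{-k})$. Hence each $X_t$ is continuous and the reward is regular. The upper expectation over the \emph{original} family satisfies \eqref{two}, by its time consistency on the finite branches. By the argument above, it has no optimal stopping time.
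\end{remark}

\section{The optimal $d$-stopping problem under $\mathbb F$-expectation}

We now work in the setting of \cite{Li}. The filtration satisfies the usual conditions under a probability $\mathbb P$, and $\F_0$ is trivial. Let $\E$ and $\tE$ be $\mathbb F$-expectations with the properties listed in the Appendix. Assume that $\tE$ is sub-additive and positively homogeneous and dominates $\E$. This means that $\Dom(\E)\subset\Dom(\tE)$ and
\[
\E_t[\xi+\eta]-\E_t[\eta]\le\tE_t[\xi],\qquad\xi,\eta\in\Dom(\E).
\]
Let $\{X(\tau),\tau\in\cS_0^d\}\subset\Dom^+(\E)$ satisfy $X(\tau)=X(\sigma)$ on $\{\tau=\sigma\}$. Write $X^{(i)}(\nu,S)$ for the reward whose $i$-th time is $S$ and whose other times are $\nu\in\cS_0^{d-1}$, and put
\[
r_i(S,S')=\sup_{\nu\in\cS_0^{d-1}}\tE\big[|X^{(i)}(\nu,S)-X^{(i)}(\nu,S')|\big].
\]
As in \cite{Li}, the family is called UC$\tE$ if $r_i(S_n,S)\to0$ for every $i$ whenever $S_n\uparrow S$ or $S_n\downarrow S$ a.s.

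\begin{theorem}\label{Fexp}
In this setting, suppose that $X$ is {\rm UC}$\tE$. Then for every $S\in\cS_0$ there is $\tau^*\in\cS_S^d$ such that
\[
\E_S[X(\tau^*)]=\esssup_{\tau\in\cS_S^d}\E_S[X(\tau)].
\]
\end{theorem}

Taking $\tE=\E$ recovers \cite[Theorem 4.13]{Li}, without the domain condition (H5) of that paper. Two lemmas reduce the statement to Theorem \ref{main}.

\begin{lemma}\label{dual}
There is a set $\cP$ of probabilities equivalent to $\mathbb P$ such that {\rm(A1)--(A4)} hold with $\cH$ the set of bounded random variables, and $\hE=\tE$ on $\Dom^+(\tE)$.
\end{lemma}

\begin{proof}
This is the usual dual representation; compare \cite{De}. Let $\cP$ be the set of linear functionals on $L^\infty(\mathbb P)$ lying below $\tE$. They are positive and normalized. By the Hahn--Banach and Banach--Alaoglu theorems, $\cP$ is weak$^*$ compact and its pointwise maximum is $\tE$. By (F4) its elements are probabilities. If $Q\in\cP$ and $Q(A)=0$, then $\tE[I_{A^c}]=1$, so $\mathbb P(A)=0$ by (F3). Truncation and (F4) give $\hE=\tE$ on $\Dom^+(\tE)$.

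For $Q\in\cP$, $A\in\F_t$ and bounded $\zeta$,
\[
E^Q[I_A(\zeta-\tE_t[\zeta])]\le\tE[I_A(\zeta-\tE_t[\zeta])]=0.
\]
Hence $E^Q[\zeta|\F_t]\le\tE_t[\zeta]$. By time consistency, this implies (A2). It also shows that $E^P[E^Q[\,\cdot\,|\F_t]]$ defines an element of $\cP(t,P)$ for all $P,Q\in\cP$. If $Q$ attains $\tE[\zeta]$, then $E^Q[\tE_t[\zeta]]\le\tE[\zeta]=E^Q[\zeta]$, so $E^Q[\zeta|\F_t]=\tE_t[\zeta]$. Taking $\zeta=\xi-\eta$ proves (A4). Assumption (A3) is part of (F2).
\end{proof}

\begin{lemma}\label{UC}
Every {\rm UC}$\tE$ family is regular.
\end{lemma}

\begin{proof}
Condition (X1) follows from truncation and (F4). We prove (X2) by induction on $d$, the case $d=0$ being trivial.

\emph{Step 1: if $S_n\to S$ a.s., then $r_i(S_n,S)\to0$.} Write $r=r_i$. Since $r(S_n,S)\le r(S_n\vee S,S)+r(S_n\wedge S,S)$, we may assume that all $S_n\ge S$ or that all $S_n\le S$. In the two cases put, respectively,
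\[
S_n'=S_n\vee\big((S+1/m_n)\wedge T\big),\qquad S_n'=S_n\wedge\inf_{j\ge m_n}S_j.
\]
By UC$\tE$, we can choose $m_n\ge n$ such that $r(S_n,S_n')\le1/n$. Almost surely, $S_n'\to S$, and either $S_n'\ne S$ for all $n$ or $S_n'=S$ for all large $n$. For fixed $n$, the events
\[
A_{n,J}=\{|S'_j-S|\le|S'_n-S|\text{ for all }j\ge J\}
\]
therefore increase to $\Omega$ a.s.\ as $J\to\infty$.

Suppose that $r(S_n',S)>\delta>0$ for infinitely many $n$. By monotone convergence, we can choose $n_1<n_2<\cdots$ and $\nu^k\in\cS_0^{d-1}$ such that
\[
\big\|\big(X^{(i)}(\nu^k,S'_{n_k})-X^{(i)}(\nu^k,S)\big)I_{A_{n_k,n_{k+1}}}\big\|>\delta.
\]
Let $R_k=\sup_{l\ge k}S'_{n_l}$ in the first case and $R_k=\inf_{l\ge k}S'_{n_l}$ in the second. Then $R_k\to S$ monotonically, and $R_k=S'_{n_k}$ on $A_{n_k,n_{k+1}}$. Thus $r(R_k,S)>\delta$ for all $k$, contrary to UC$\tE$.

\emph{Step 2: sequences whose first exercise converges.} By comparing two tuples with their coordinatewise maximum, we see that (X2) will follow if
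\begin{equation}\label{goal}
\|\Delta_n\|\to0,\qquad\Delta_n=|X(\tau^n)-X(\sigma^n)|,
\end{equation}
whenever $\tau^n\le\sigma^n\le\tau^n+\delta_n$ with constants $\delta_n\downarrow0$. Put $\theta_n=\min_i\tau_i^n$, and suppose first that $\theta_n\to\theta$ a.s. The stopping times $\theta_n^i=\sigma_i^n\wedge(\theta_n+\delta_n)$ also converge to $\theta$, and $\theta_n^i=\sigma_i^n$ on $\{\tau_i^n=\theta_n\}$. Hence
\[
\|\Delta_n\|\le\sum_{i=1}^d\big(r_i(\theta_n,\theta)+r_i(\theta_n^i,\theta)+w_i(\delta_n)\big),
\]
where $w_i$ is the modulus in (X2) of the UC$\tE$ family $X^{(i)}(\cdot,\theta)$. Step 1 and the induction hypothesis give \eqref{goal}.

\emph{Step 3: arbitrary sequences.} Suppose that \eqref{goal} fails. After passing to a subsequence, $\|\Delta_n\|>2\delta>0$ for all $n$. On the $\F_{\theta_n}$-measurable event $\{\tE_{\theta_n}[\Delta_n]\le\delta\}$, replace both tuples by $(T,\dots,T)$. This reduces $\|\Delta_n\|$ by at most $\delta$. Keeping the same notation for the modified tuples, we have
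\begin{equation}\label{reset}
\|\Delta_n\|>\delta,\qquad\tE_{\theta_n}[\Delta_n]>\delta\quad\text{on }\{\theta_n<T\}.
\end{equation}
Choose $k(m)\ge m$ such that $\bar\theta_m=\min_{m\le n\le k(m)}\theta_n$ satisfies
\[
\mathbb P\Big(\bar\theta_m>\inf_{n\ge m}\theta_n+2^{-m}\Big)\le2^{-m}.
\]
Then $\bar\theta_m\to\liminf_n\theta_n$ a.s. The least index attaining $\bar\theta_m$ is $\F_{\bar\theta_m}$-measurable. Selecting $(\tau^n,\sigma^n)$ according to this index gives two ordered tuples of stopping times at distance at most $\delta_m$, with first exercise $\bar\theta_m$. Let $\bar\Delta_m$ be the absolute difference of their rewards. By \eqref{reset}, the local property and Step 2,
\[
\delta\,c(\theta_m<T)\le\tE\big[\tE_{\bar\theta_m}[\bar\Delta_m]\big]=\|\bar\Delta_m\|\to0.
\]
So $\theta_m\to T$ a.s.\ along a subsequence. Along it, Step 2 gives $\|\Delta_m\|\to0$, which contradicts \eqref{reset}.
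\end{proof}

\begin{proof}[Proof of Theorem \ref{Fexp}]
Use the family $\cP$ of Lemma \ref{dual}. The given $\E$ and any min--max extension agree on bounded variables. By domination, \eqref{two} and truncation, they agree on $\Dom^+(\E)$. The reward $\tau\mapsto X(\tau\vee S)$ satisfies (X2) by Lemma \ref{UC}, and (X1) by truncation. Theorem \ref{main} therefore gives $\tau^*\in\cS_S^d$ maximizing $\E[X(\tau)]$ over $\cS_S^d$.

Given $\tau\in\cS_S^d$, let $\sigma$ equal $\tau$ on $\{\E_S[X(\tau)]>\E_S[X(\tau^*)]\}$ and $\tau^*$ elsewhere. If this event had positive probability, (F2) and (F3) would give $\E[X(\sigma)]>\E[X(\tau^*)]$. Hence it is null, which proves the theorem.
\end{proof}

\appendix
\section{Appendix}

Section 6 uses only the following properties of an $\mathbb F$-expectation. They are established in \cite{BY} under the hypotheses called (H0)--(H4) in \cite{Li}, and are collected in the appendix of \cite{Li}. We write $\E=\E_0$, and $\Dom^+(\E)$ denotes the set of nonnegative elements of the domain.

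\begin{description}
\item[(F1)] The domain contains the bounded random variables and is closed under addition. It contains $\xi$ whenever $0\le\xi\le\eta\in\Dom(\E)$.
\item[(F2)] For $\xi\in\Dom^+(\E)$, the adapted process $\E_t[\xi]$ has an RCLL version, whose value at $\tau\in\cS_0$ is denoted by $\E_\tau[\xi]\in\Dom^+(\E)$. These operators are monotone, $\E_\tau[0]=0$, and $\E_\sigma[\E_\tau[\xi]]=\E_\sigma[\xi]$ for $\sigma\le\tau$. For $\eta\in\Dom^+(\E)$ and $A\in\F_\tau$,
\[
\E_\tau[\xi I_A+\eta I_{A^c}]=\E_\tau[\xi]I_A+\E_\tau[\eta]I_{A^c}.
\]
If $\eta$ is $\F_\tau$-measurable, then $\E_\tau[\xi+\eta]=\E_\tau[\xi]+\eta$. By translation, these statements also hold for bounded variables.
\item[(F3)] If $0\le\xi\le\eta\in\Dom(\E)$ and $\E[\xi]=\E[\eta]$, then $\xi=\eta$ a.s.
\item[(F4)] If $0\le\xi_n\le\eta\in\Dom(\E)$ and $\xi_n\to\xi$ a.s., then $\E[\xi_n]\to\E[\xi]$.
\end{description}

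\begin{thebibliography}{99}
\bibitem{Al} D. Aldous, Stopping times and tightness, Ann. Probab. 6 (1978), 335--340.
\bibitem{BY} E. Bayraktar and S. Yao, Optimal stopping for non-linear expectations, Parts I and II, Stochastic Process. Appl. 121 (2011), 185--211 and 212--264.
\bibitem{BYr} E. Bayraktar and S. Yao, On the robust optimal stopping problem, SIAM J. Control Optim. 52 (2014), 3135--3175.
\bibitem{CT} R. Carmona and N. Touzi, Optimal multiple stopping and valuation of swing options, Math. Finance 18 (2008), 239--268.
\bibitem{De} F. Delbaen, The structure of m-stable sets and in particular of the set of risk neutral measures, Lecture Notes in Math. 1874, Springer, 2006, 215--258.
\bibitem{ETZ} I. Ekren, N. Touzi and J. Zhang, Optimal stopping under nonlinear expectation, Stochastic Process. Appl. 124 (2014), 3277--3311.
\bibitem{EK} N. El Karoui, Les aspects probabilistes du contr\^ole stochastique, Lecture Notes in Math. 876, Springer, 1981, 73--238.
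\bibitem{GQY} M. Grigorova, M.-C. Quenez and P. Yuan, The non-linear multiple stopping problem: between the discrete and the continuous time, arXiv:2504.13503.
\bibitem{KQR} M. Kobylanski, M.-C. Quenez and E. Rouy-Mironescu, Optimal multiple stopping time problem, Ann. Appl. Probab. 21 (2011), 1365--1399.
\bibitem{LSSS} R. Laeven, J. Schoenmakers, N. Schweizer and M. Stadje, Robust multiple stopping: a pathwise duality approach, arXiv:2006.01802.
\bibitem{Li} H. Li, Optimal multiple stopping problem under nonlinear expectation, Adv. in Appl. Probab. 55 (2023). Statement numbers refer to arXiv:1908.07174 (August 2019).
\bibitem{Lig} H. Li, Optimal multiple stopping problems under $g$-expectation, arXiv:1912.07843.
\bibitem{LiG} H. Li, Optimal stopping under $G$-expectation, arXiv:1812.08626.
\bibitem{NvH} M. Nutz and R. van Handel, Constructing sublinear expectations on path space, Stochastic Process. Appl. 123 (2013), 3100--3121.
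\bibitem{NZ} M. Nutz and J. Zhang, Optimal stopping under adverse nonlinear expectation and related games, Ann. Appl. Probab. 25 (2015), 2503--2534.
\bibitem{Pe} S. Peng, Nonlinear expectations and stochastic calculus under uncertainty, arXiv:1002.4546.
\end{thebibliography}
\end{document}
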